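# A Square-Root Law for Model-Free Spectrum Access Based on Frozen Gittins Indices

Claude

*Autonomous unpublished manuscript*

**Abstract: The model-free spectrum access scheme of Ai and Abouzeid describes each channel by a failure counter, freezes the counter while the channel is not selected, and learns Gittins indices by Q-learning. This paper studies how far that design can be improved by tuning. First, for any fixed level of sensing errors and all large $n$, we construct $n$ Markovian channels on which the learner, after a sufficiently long phase of uniform exploration, loses a factor $\Omega(\sqrt n)$ in long-run throughput with high probability. The bound holds for every discount factor and counter size under standard learning rates. With the scheme's counter refresh disabled, it covers every selection rule that never favors a smaller index. With the refresh enabled, it covers Boltzmann selection cooled gradually to any positive temperature. Then, we show that the exponent is exact for the worst fixed point of the learning update without refresh. For fixed sensing errors and discount factor, and any $n$ nonnegatively autocorrelated channels, a rule in the same class and a counter size can be tuned to the channels so that every fixed point is within $O(\sqrt n)$ of optimal.**

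**Index Terms:** Gittins index, opportunistic spectrum access (OSA), Q-learning, restless bandit, self-consistent policy.

## I. INTRODUCTION

In opportunistic spectrum access (OSA), a secondary user senses one of $n$ channels per slot and tries to transmit while the primary users are silent. Primary traffic is bursty, so a recent success suggests that more successes will follow. The secondary user usually has to discover this from its own acknowledgements (ACKs).

Ai and Abouzeid [1] give a low-complexity design for this task. They freeze the information state of every unselected channel, which turns a restless bandit into a classical one. When the statistics are unknown, their Algorithm 1 takes the number of failures since the last success as the state of a channel, learns its Gittins indices by the method of Duff [2], and selects channels by a Boltzmann rule. It also refreshes the counters of channels that have waited for a long time. In their experiment with eight channels, learning costs little throughput.

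Freezing, however, creates a feedback loop. The success probability measured after an ACK depends on how soon the channel is revisited, and the revisit time depends on the learned index. A channel with a small index is revisited after its burst has ended, which confirms the small index. We ask how much throughput this loop can cost when the discount factor, the counter size and the selection rule may all be redesigned.

The closest earlier results are as follows. Convergence guarantees for Q-learning of Gittins indices, such as [4], concern arms that really are frozen. For Q-learning on non-Markovian states, Singh *et al.* [5] identify the limit under a fixed policy, and Perkins and Pendrith [6] prove that fixed points exist under continuous action selection. Kara and Yüksel [7] give near-optimality guarantees for finite windows of observations and actions under filter stability. Such fixed points are related to the equilibria of Esponda and Pouzo [8]. Small aggregated decision processes show that learning can converge to the worst policy [9] or cycle [10]. These works do not determine how the loss of frozen index learning grows with the number of arms.

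For known, perfectly sensed, positively autocorrelated channels, Guha *et al.* [11] give a $(2+\epsilon)$-approximation. They also show that the myopic policy loses a factor $\Omega(n)$ when a steady arm outranks many bursty ones. Our instance borrows this contrast, but must defeat a learner that explores forever and is arbitrarily far-sighted. Learners that record elapsed times achieve sublinear regret [12]. Indices that cannot perceive time are known to have suboptimal regret on i.i.d. arms [13]; here the loss is in the throughput itself.

The contribution of this paper is three-fold. First, we construct channels on which every continuous, fully exploring rule that respects the order of the indices has a fixed point losing a factor $\Omega(\sqrt n)$, although a fixed index table on such counters is asymptotically within a factor of two of optimal. Second, we prove that the stochastic learning process suffers this loss after a long uniform exploration phase. Third, we prove a matching $O(\sqrt n)$ bound on all fixed points of a tuned rule, for nonnegatively autocorrelated channels and fixed sensing errors and discount factor. Both results on fixed points are without refresh.

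Section II gives the model and Section III the learning framework. Sections IV and V present the lower and upper bounds. Section VI concludes.

## II. SYSTEM MODEL

There are $n$ independent two-state Markov channels, each started in its stationary distribution. State 0 is idle and state 1 is busy. Channel $i$ has bandwidth $w_i>0$, and we assume throughout that
$$0<p^i_{10}\le p^i_{00}<1 .$$

One channel is selected in each slot, and we call this an *access*. An access to an idle channel returns an ACK with probability $\lambda\in(0,1]$, independently of everything else. An access to a busy channel fails. An ACK on channel $i$ earns $w_i$. As in [1], $\lambda$ summarizes the sensing errors and the interference constraint.

Let $J^*$ be the supremum of the long-run expected throughput over all policies based on past selections and ACKs. Dropping the channel label, define
$$\pi=\frac{p_{10}}{p_{10}+p_{01}},\quad \ell=\frac1{p_{01}},\quad \mu=p_{00}-p_{10},\quad W=\lambda w,\quad \sigma=\pi W .$$
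Thus $\ell$ is the mean length of an idle period, and $\sigma$ is the throughput of always selecting the channel. Since $0\le\mu\le1-1/\ell$, we have $\sum_{g\ge1}\mu^g\le\ell$.

A channel is *linked* in slot $t$ if it returned an ACK in an earlier slot and has been idle from the latest such slot through slot $t$.

**Lemma 1:** Under any policy, condition on the observed history before slot $t$ and on the selection in slot $t$.

(a) If a channel was last accessed $g$ slots earlier, its probability of being idle lies in $[\pi(1-\mu^g),\ \pi+\mu^g]$. If it has never been accessed, this probability is $\pi$.

(b) Its probability of being idle but not linked is at most $\pi$.

*Proof:* The posterior law of a channel's path is its prior weighted by the likelihood of its own observations. One transition maps an idle probability $x$ to $\pi+\mu(x-\pi)$, which gives (a).

For (b), condition also on the first busy slot after the latest ACK. The idle probability is then zero, and only failures are observed afterwards. A failure cannot increase it, and a transition maps $[0,\pi]$ into itself. Before the first ACK, the same argument starts from $\pi$. □

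## III. LEARNING FROZEN GITTINS INDICES

### A. The Learning Algorithm

Each channel has a counter $z\in\{0,\dots,M\}$, initially zero. An ACK resets it to zero, and a failure changes it to $z^+=\min\{z+1,M\}$. If *refresh* is enabled, the counter is also reset after $2n$ consecutive slots without an access.

Each channel has a table $u(z,l)$, initially zero. When an access moves the counter from $z$ to $z'$ and earns $r$, the learner sets, simultaneously for all $l$,
$$u(z,l)\leftarrow(1-\alpha)u(z,l)+\alpha\big[(1-\gamma)r+\gamma\max\{u(z',l),u(l,l)\}\big],\tag{1}$$
where $\gamma\in(0,1)$. The learned index is $v(z)=u(z,z)$.

This is the update (42)–(43) of [1], multiplied by $1-\gamma$. The restart entries are omitted because they always equal the diagonal entries. We let the $m$th access to a given channel at a given counter value use $\alpha_m\in(0,1]$, where
$$\sum_m\alpha_m=\infty,\qquad \sum_m\alpha_m^2<\infty .\tag{2}$$

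Let $v_i$ be the current index of channel $i$ and $q_i$ its selection probability. A selection rule is *order-respecting* if, in every slot,
$$v_i<v_j\quad\Longrightarrow\quad q_i\le q_j .$$
It may otherwise depend on the whole observed history. Examples are greedy selection, $\epsilon$-greedy selection, and the Boltzmann rule $q_i\propto e^{\theta_tv_i}$ with any inverse temperatures $\theta_t\ge0$. Rules with count-based exploration bonuses are generally not in this class.

### B. Self-Consistent Indices

Refresh is disabled whenever we discuss fixed points. Call a rule *regular* if it is order-respecting and $q$ is a fixed, continuous, strictly positive function of $(v_1,\dots,v_n)$.

Fix the tables and a regular rule. The channel states and counters form a finite Markov chain. Its stationary law is unique, because the state with all channels idle and all counters zero is reachable from every state. The *rate* of an event is its long-run frequency per slot.

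For a given channel, let $a(z)>0$ be the rate of accesses at counter $z$, and let $p(z)$ be the fraction of them that succeed. The tables are *self-consistent* if the stationary mean of every update (1) is zero, that is,
$$u(z,l)=(1-\gamma)wp(z)+\gamma p(z)\max\{u(0,l),u(l,l)\}+\gamma(1-p(z))\max\{u(z^+,l),u(l,l)\}.\tag{3}$$
We write $J$ for the resulting throughput.

For given $p$, the right side of (3) is a contraction, so (3) has a unique solution, continuous in $p$. Let the *fitted chain* $(Z_j)$ move from $z$ to 0 with an ACK with probability $p(z)$, and to $z^+$ otherwise. The restart-in-state theorem of Katehakis and Veinott [3] identifies the diagonal of the solution with the Gittins index of this chain:
$$v(z)=\sup_{\tau\ge1}\frac{E_z\sum_{j<\tau}\gamma^jwp(Z_j)}{E_z\sum_{j<\tau}\gamma^j},\tag{4}$$
where $\tau$ ranges over stopping times.

Let $\Psi$ map the probabilities $p$ of all channels to the probabilities measured when the solutions of (3) are used. This map is continuous. As in [6], Brouwer's theorem shows that self-consistent tables always exist.

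**Lemma 2:** Let $\Gamma=(1-\gamma)^{-2}$. For self-consistent tables, every channel satisfies $v(z)\ge wp(z)$ and
$$\sum_{z\ge k}a(z)v(z)\le\Gamma w\sum_{z\ge k}a(z)p(z),\qquad 0\le k\le M.\tag{5}$$

*Proof:* Taking $\tau=1$ in (4) gives the first claim. Let $T$ be the step of the first ACK in the fitted chain. The denominator in (4) is at least one, so $v(z)\le wE_z\gamma^T/(1-\gamma)$.

By flow balance, $a$ is invariant for the fitted chain. A chain started in $\{z\ge k\}$ stays there until its first ACK. Hence, for every $j\ge0$,
$$\sum_{z\ge k}a(z)\Pr\nolimits_z\{T=j\}\le\sum_{z\ge k}a(z)p(z).$$
Multiplying by $\gamma^j$ and summing gives (5). □

## IV. A LOWER BOUND ON THE THROUGHPUT LOSS

Fix $\lambda$. In this section $n$ exceeds a threshold that depends only on $\lambda$, and $o(1)$ refers to $n\to\infty$. Set
$$\varepsilon=\frac1{\sqrt{\lambda n}},\qquad N=\lceil n^{3/4}\rceil .$$
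The instance $\mathcal I_n$ has unit bandwidths and two types of channels:

- $N$ *bursty* channels, with $\pi=\varepsilon$ and $\ell=\varepsilon n$;
- $n-N$ *memoryless* channels, with $p_{00}=p_{10}=4\varepsilon$.

Clearly $J^*\le\lambda$. We first show that frozen counters can represent a good policy.

**Theorem 1:** On $\mathcal I_n$, greedy selection with uniform tie-breaking and a suitable fixed index table, without refresh, has throughput at least $(1/2-o(1))\lambda$.

*Proof:* Let $M=\lceil(2/\lambda)\ln n\rceil$. Give a bursty channel index 2 when $z<M$ and index 1 when $z=M$. Give memoryless channels index 0. After a transient, the policy alternates between a *search*, which samples bursty channels uniformly until an ACK, and a *session*, which stays on that channel until $M$ consecutive failures.

Different channels have different times of last access. By Lemma 1(a), each search slot succeeds with probability at least $\lambda\varepsilon(1-\ell/N)$. Since $1/(\lambda\varepsilon)=\ell$, the mean search length is at most $(1+o(1))\ell$.

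The rest of the idle period found by the search offers $\lambda(\ell-1)$ ACKs on average. The session abandons this period early with probability at most $\ell(1-\lambda)^M\le\ell/n^2$, and then forfeits at most $\ell$ ACKs on average. It therefore earns at least $(1-o(1))\lambda\ell$ on average.

Let $m<\infty$ be the largest mean remaining session length from an idle slot. After an idle period ends, the session ends within $M$ slots unless the channel becomes idle again. Thus $m\le\ell+M+Mp_{10}m$. As $p_{10}=1/((1-\varepsilon)n)$, we get $m\le(1+o(1))\ell$. Dividing the mean reward per cycle by the mean cycle length proves the claim. □

The next theorem shows that learning need not find such a table.

**Theorem 2:** For every $\gamma$, every $M$ and every regular rule, $\mathcal I_n$ has self-consistent tables with $J\le4\lambda\varepsilon$. Consequently,
$$J^*/J\ge\left(\tfrac18-o(1)\right)\sqrt{\lambda n}.\tag{6}$$

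*Proof:* Let $\mathcal P$ be the compact convex set on which $0\le p(z)\le3\lambda\varepsilon$ for bursty channels and $p(z)=4\lambda\varepsilon$ for memoryless ones. For $p\in\mathcal P$, (4) puts every bursty index below every memoryless index. Each bursty channel therefore has $q_i\le1/(n-N+1)\le2/n$ in every slot.

Condition on the history through an access to a bursty channel, and let $G$ be the gap until its next access. Then $\Pr\{G=g\}\le2/n$ for every $g$. By Lemma 1(a), the next access succeeds with probability at most
$$\lambda\sum_{g\ge1}\Pr\{G=g\}(\varepsilon+\mu^g)\le\lambda\left(\varepsilon+\frac{2\ell}n\right)=3\lambda\varepsilon .\tag{7}$$
The counter at that access is already determined, so $\Psi(\mathcal P)\subseteq\mathcal P$. Brouwer's theorem gives a fixed point in $\mathcal P$, whose throughput is at most $4\lambda\varepsilon$. Theorem 1 now yields (6). □

A poor fixed point would matter little if the learning process avoided it. In fact, thorough initial exploration leads to the same loss.

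**Theorem 3:** Fix $\gamma$, $M$, learning rates satisfying (2), and $\eta,b>0$. There is a $t_0$ with the following property on $\mathcal I_n$. Suppose selection is uniform during the first $t_1\ge t_0$ slots, and one of the following holds.

*Case 1:* Selection afterwards follows any order-respecting rule, and either refresh is disabled or $\lambda=1$.

*Case 2:* Refresh is enabled, and selection is Boltzmann with $\theta_t=0$ during the first $t_1$ slots, $0\le\theta_t\le b$, and $|\theta_{t+1}-\theta_t|\le n^{-2}$.

Then, with probability at least $1-\eta$, the limit superior of the time-average reward is at most $4\lambda\varepsilon$, so the loss is at least the factor in (6).

*Proof:* See Appendix A. □

Notice that $\mathcal I_n$ does not depend on $\gamma$ or $M$. Idle periods last about $\sqrt n$ slots, while a channel with a small index waits at least about $n$ slots. Its measured success probabilities then reveal too little of the burst, however far ahead the index looks.

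## V. A MATCHING UPPER BOUND

We now show that no instance forces a loss of larger order on all regular rules. Let $V=\max_iv_i$ and fix $y>0$. In each slot, the *cutoff rule* acts as follows.

1. Draw $U$ uniformly from $[1,4]$.
2. Choose one of the cutoffs $-\infty$, $Uy$ and $U\max\{y,V/4\}$, each with probability $1/3$.
3. Select uniformly among the channels whose index exceeds the cutoff. If there is none, select uniformly among all channels.

Averaging over $U$ makes the rule continuous, so it is regular. With $h$ denoting the number of indices that are at least $2y$, it satisfies
$$q_i\ge\frac1{3n}\ \text{ always},\qquad q_i\le\frac1n\ \text{ if }v_i\le y,\tag{8}$$
$$q_i\ge\frac2{9h}\ \text{ if }v_i\ge4y,\tag{9}$$
$$\sum_iq_iv_i\ge\frac V{36}\ \text{ if }V\ge2y.\tag{10}$$
For (9), use the second cutoff with $U\in(2,4)$. For (10), use the third with $U<2$; this event has probability $1/9$ and selects an index above $V/4$.

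Let $\sigma^*=\max_i\sigma_i$, and define constants depending only on $\lambda$:
$$\kappa=\frac{1-e^{-\lambda/192}}{12},\qquad \beta=\frac\kappa{400},\qquad c=\frac{\beta\kappa}{16}.$$

**Theorem 4:** Consider any instance of Section II under the cutoff rule.

*Case 1:* If $M=0$ and $y=\sigma^*/2$, all self-consistent tables have $J\ge\sigma^*/36$.

*Case 2:* If $M\ge1$, $(1-\lambda)^M\le\beta/n^2$, and
$$8\Gamma\sigma^*\le y\le cJ^*/\sqrt n,\tag{11}$$
all self-consistent tables have $J\ge y/(36\Gamma)$.

*Proof:* See Appendix B. □

In Case 2, much of the optimal throughput must come from idle periods longer than $\sqrt n$. Accidental revisits within such periods raise an index above the cutoff. Revisits then become faster, and the index rises further. The main difficulty is that the other channels may delay these revisits at exactly the wrong times.

Let $\rho_n(\lambda,\gamma)$ be the loss at the worst fixed point when the learner is tuned as well as possible to each $n$-channel instance:
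$$\rho_n(\lambda,\gamma)=\sup_{\text{instances}}\ \inf_{M,\ \text{regular rule}}\ \sup_{\text{self-consistent tables}}\frac{J^*}{J}.$$

**Corollary 1:** For fixed $\lambda$ and $\gamma$, $\rho_n(\lambda,\gamma)=\Theta(\sqrt n)$. More precisely,
$$\left(\tfrac18-o(1)\right)\sqrt{\lambda n}\ \le\ \rho_n(\lambda,\gamma)\ \le\ \frac{288}{c(1-\gamma)^2}\sqrt n,$$
and the lower bound is uniform in $\gamma$.

*Proof:* The lower bound is Theorem 2. If $8\Gamma\sigma^*\le cJ^*/\sqrt n$, apply Case 2 of Theorem 4 with $y=cJ^*/\sqrt n$. Otherwise apply Case 1. □

## VI. CONCLUSIONS AND FUTURE WORK

We have shown that Q-learning of frozen Gittins indices can lose a factor of order $\sqrt n$ even when frozen counters can represent a good policy. At the worst fixed point, no discount factor, counter size or regular selection rule reduces this order, and suitable tuning attains it. The results are asymptotic and do not conflict with the eight-channel experiment of [1].

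The upper bound serves to identify the exponent. Its constant is very large, its tuning depends on the instance, and it does not assert that learning converges. We leave open whether the Boltzmann rule itself attains $O(\sqrt n)$, whether the upper bound can be made uniform in $\gamma$, and whether it extends to negatively autocorrelated channels.

## APPENDICES

### A. PROOF OF THEOREM 3

*Step 1: A region that traps the indices.* We separate the reward noise from the rest of the update, in the spirit of [14]. Write
$$u(z,l)=(1-\gamma)R(z)+\gamma Y(z,l).$$
Here $R$ and $Y$ start at zero and are updated with the rate $\alpha$ of (1) toward $r$ and $\max\{u(z',l),u(l,l)\}$, respectively. All these quantities lie in $[0,1]$.

Let $T_i=[0,3\lambda\varepsilon]$ for a bursty channel and $T_i=\{4\lambda\varepsilon\}$ for a memoryless one. Let $I_i$ be the closed $\delta$-neighborhood of $T_i$, where $\delta=\min\{\lambda\varepsilon/3,\ 1/(bn)\}$.

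Call the learner *trapped* if all entries of $R$ and $Y$ of every channel $i$ lie in $I_i$, and each entry has been updated at least $m_0$ times. We choose $m_0$ in Step 3.

When the learner is trapped, all entries of $u$ also lie in $I_i$. This has two consequences. Every bursty index is below every memoryless index, so each bursty channel has $q_i\le2/n$. Also, the next update keeps $Y$ in $I_i$, so the learner can escape only through an entry of $R$.

Let $\tau$ be the first slot after the uniform phase at whose start the learner is not trapped. Define an auxiliary process that agrees with the real one before $\tau$ and afterwards reuses the selection probabilities of slot $\tau-1$. In this process, bursty channels have $q_i\le2/n$ in every slot.

*Step 2: Conditional rewards in the auxiliary process.* We claim that the successive rewards of channel $i$ have conditional means in $T_i$, for a filtration in which the counter at the next access is known beforehand. If a channel is never accessed again, we extend its rewards by zeros when it is bursty and by independent Bernoulli$(4\lambda\varepsilon)$ variables when it is memoryless.

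The claim is immediate for memoryless channels and for the first access to any channel. For a bursty channel without refresh, it is (7).

Suppose refresh is enabled and $\lambda=1$. After an ACK, the next counter value is zero whether or not a refresh occurs, so (7) applies. After a failure, the channel is known to have been busy. Its idle probability then stays at most $\varepsilon$ until the next access, so we may also condition on whether a refresh occurs.

In Case 2, condition on the history through the previous access and on whether $G>2n$. This determines the next counter value. If $G>2n$, the idle probability is at most $\varepsilon+\mu^{2n}\le\varepsilon+\ell/(2n)\le3\varepsilon$.

To treat $G\le2n$, observe that before $\tau$,
$$(n-N)e^{-b\delta}\le\sum_je^{\theta_t(v_j-4\lambda\varepsilon)}\le ne^{b\delta}.$$
Hence $q_i=(1+o(1))e^{\theta_t(v_i-4\lambda\varepsilon)}/n$, uniformly in $b$. During a wait of at most $2n$ slots, $v_i$ is constant and $\theta_t$ changes by at most $2/n$. Thus all selection probabilities during the wait equal $(1+o(1))\bar q$, for some $0<\bar q\le(1+o(1))/n$ known at its start. Reusing the probabilities after $\tau$ preserves this property. Since $x/(1-e^{-2x})$ is increasing,
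$$\Pr\{G=g\mid G\le2n\}\le\frac{(1+o(1))\bar q}{1-e^{-2n\bar q}}\le\frac{1+o(1)}{(1-e^{-2})n}\le\frac2n .$$
The calculation (7) applies again, and the claim follows.

*Step 3: A noise bound independent of the rule.* Fix a channel and a counter value. By Step 2, the $m$th reward at this value is a predictable element of $T_i$ plus a martingale difference $\xi_m$ with $|\xi_m|\le1$. Let $R_m$ be the entry of $R$ after $m$ updates. Unrolling the recursion and summing by parts gives, for $m>m_1$,
$$\operatorname{dist}(R_m,T_i)\le\prod_{j=m_1+1}^m(1-\alpha_j)+2\sup_{m'>m_1}\Big|\sum_{j=m_1+1}^{m'}\alpha_j\xi_j\Big|.\tag{12}$$
By Doob's inequality, the supremum exceeds $\delta/4$ with probability at most $16\delta^{-2}\sum_{j>m_1}\alpha_j^2$.

Using (2), choose $m_1$ so that this probability is at most $\eta/(2n(M+1))$. Then choose $m_0>m_1$ so that the product in (12) is at most $\delta/2$ for $m\ge m_0$. With probability at least $1-\eta/2$, every entry of $R$ lies in $I_i$ from its $m_0$th update on. These choices do not depend on $t_1$ or on the rule.

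*Step 4: Entering the region.* Suppose selection is uniform forever. Steps 2 and 3 apply, and every counter value is accessed infinitely often. Applying (12) with arbitrarily small tolerances shows that $\operatorname{dist}(R(z),T_i)\to0$ almost surely.

Let $d$ be the limit superior of $\max_{z,l}\operatorname{dist}(Y(z,l),T_i)$. The targets of the $Y$ updates are asymptotically within $\gamma d$ of $T_i$. Since $\sum_m\alpha_m=\infty$, it follows that $d\le\gamma d$, so $d=0$. Hence there is a $t_0$ such that any uniform phase of length $t_1\ge t_0$ ends trapped with probability at least $1-\eta/2$.

Together with Steps 1 and 3, this gives $\Pr\{\tau=\infty\}\ge1-\eta$. By Step 2 and the strong law for bounded martingale differences, applied to each channel, the time-average reward of the auxiliary process has limit superior at most $4\lambda\varepsilon$ almost surely. The real process agrees with it when $\tau=\infty$. □

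### B. PROOF OF THEOREM 4

*Case 1:* With $M=0$, selections are independent of the channel states. Thus $v_i=\sigma_i$, and (10) gives $J=\sum_iq_i\sigma_i\ge\sigma^*/36$.

*Case 2:* All probabilities below are stationary. Call a slot *quiet* if $V<2y$, and let
$$H=E\big[V\,\mathbf 1\{V\ge2y\}\big].$$
Summing (5) with $k=0$ over the channels and using (10) gives $H\le36\Gamma J$. It therefore suffices to prove $H\ge y$. This is immediate if at most half of the slots are quiet, so assume that more than half are.

*Step 1: The relevant channels.* Put $\nu=J^*/2$. Call a channel *relevant* if $W\ge\nu$ and $\sigma\ell\ge\nu$.

Under any policy, a channel earns at most $W$ per access in expectation. It also earns at most $\sigma\ell$ per access. Indeed, the first ACK of an idle period occurs while the channel is not linked. By Lemma 1(b), such ACKs have probability at most $\lambda\pi$ per access, and each accounts for at most $\ell$ ACKs on average.

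The irrelevant channels thus earn at most $\nu$ per slot in total, while each relevant channel earns at most $\sigma_i$ per slot. Hence
$$\sum_{i\text{ relevant}}\sigma_i\ge\nu.\tag{13}$$
Let $L=\lfloor\sqrt n\rfloor$. By (11), $\nu\ge y\sqrt n/(2c)$ and $\sigma\le y/8$, so every relevant channel satisfies
$$\beta W\ge2y,\qquad \ell\ge4L,\qquad \pi\le1/8.\tag{14}$$

*Step 2: Flow bounds for one relevant channel.* Let $k$ be the smallest $z<M$ with $v(z)<\beta W$, and let $k=M$ if there is none. Call the channel *strong* while its counter is below $k$. By (14), a slot with a strong channel is not quiet.

An *exit access* is an access preceded by exactly $k$ failures since the channel's latest ACK. Define three rates:

- $A$, the rate of accesses at counters $z\ge k$;
- $S$, the rate of ACKs at counters $z\ge k$;
- $S'$, the rate of exit accesses made while the channel is linked.

Exit accesses correspond one-to-one with ACKs at counters $z\ge k$, so their rate is $S$.

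If $k<M$, the exit accesses are exactly the accesses at counter $k$. A linked channel is idle, so Lemma 2 gives
$$\beta W>v(k)\ge WS'/S\qquad(k<M).\tag{15}$$
If $k=M$, a linked exit access requires an ACK followed by $M$ failures on an idle channel. ACKs have rate at most $\lambda\pi$, so
$$S'\le\lambda\pi(1-\lambda)^M\le\beta\lambda\pi/n^2\qquad(k=M).\tag{16}$$

Every ACK received while linked at a counter $z\ge k$ has its own linked exit access, at or before it. Lemma 1(b) bounds the remaining ACKs, so $S\le S'+\lambda\pi A$. Splitting the accesses according to whether $v(z)\le y$, and using (8) and (5), gives $A\le1/n+\Gamma wS/y$.

Since $\Gamma\sigma/y\le1/8$, these inequalities and (15)–(16) imply
$$S\le(\beta+1/8)S+(1+\beta)\lambda\pi/n.$$
Therefore
$$S\le\frac{2\lambda\pi}n,\qquad A\le\frac2n,\qquad S'\le\frac{2\beta\lambda\pi}n.\tag{17}$$

Call a relevant channel *slow* if $\ell\ge24n/\lambda$, and *fast* otherwise. By (13), one of the two classes has $\sum_i\sigma_i\ge\nu/2$.

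*Step 3: Slow channels.* An exit access that is not linked requires an idle-to-busy transition since the latest ACK. Different exit accesses use different transitions, and such transitions have rate $\pi/\ell$. By (8) and (17),
$$\frac\lambda{3n}\Pr\{\text{idle},\,z\ge k\}\le S\le\frac{2\beta\lambda\pi}n+\frac\pi\ell .$$
For a slow channel this gives $\Pr\{\text{idle},\,z\ge k\}\le(6\beta+1/8)\pi\le\pi/2$. The channel is thus idle and strong with probability at least $\pi/2$.

Suppose the slow channels have $\sum_i\sigma_i\ge\nu/2$. There is a set $\mathcal D$ of slow channels with
$$\sum_{i\in\mathcal D}\pi_i\le\frac14,\qquad \sum_{i\in\mathcal D}\sigma_i\ge\frac\nu8 .$$
If the whole class satisfies the first inequality, take the whole class. Otherwise add channels until $\sum_i\pi_i\ge1/8$, and use $\pi_i\le1/8$ and $W_i\ge\nu$.

The true channel states are independent. Hence, for $i\in\mathcal D$, with probability at least $\pi_i/2-\pi_i/4$ channel $i$ is strong and is the only idle channel in $\mathcal D$. These events are disjoint, so
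$$H\ge\sum_{i\in\mathcal D}\frac{\beta W_i\pi_i}4\ge\frac{\beta\nu}{32}\ge y .$$

*Step 4: Fast channels are found in quiet slots.* Fix a fast channel, and call an ACK on it in a quiet slot an *opening*. Let $O$ be the rate of openings.

Accesses that leave the counter at $k$ or above have rate $A$. Therefore the slots in which $z\ge k$ and the last access was at most $n/8$ slots earlier have rate at most $An/8\le1/4$. Every quiet slot has $z\ge k$. At least a quarter of all slots are thus quiet with the last access more than $n/8$ slots earlier.

In those slots, Lemma 1(a) bounds the idle probability below by $\pi(1-e^{-n/(8\ell)})\ge12\kappa\pi$. By (8),
$$O\ge\kappa\lambda\pi/n.\tag{18}$$

*Step 5: At least half of the openings are long.* Call an opening in slot $t$ *long* if the channel is strong in all of the slots $t+1,\dots,t+L$, and *short* otherwise. Suppose that short openings have rate greater than $O/2$.

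For a short opening, let $\tau\le t+L$ be the first slot after $t$ with $z\ge k$. The first access from slot $\tau$ on is an exit access, and different openings give different exit accesses. After an opening, the channel turns busy within $L$ slots with probability at most $L/\ell\le1/4$. So the short openings for which it stays idle through $\tau$ have rate at least $O/4$.

Let $q\le1/L$ be any lower bound on the channel's selection probability while it waits during slots $\tau,\dots,\tau+L-1$. Given the past at $\tau$, its state path is independent of the waiting time. The exit access is therefore linked with probability at least
$$(1-L/\ell)\big(1-(1-q)^L\big)\ge3qL/8 .$$
With (18), this yields
$$S'\ge\frac{\kappa\lambda\pi}{12n}\,qL.\tag{19}$$

We apply (19) twice. First, (8) allows $q=1/(3n)$, so $S'\ge\kappa\lambda\pi L/(36n^2)$. This contradicts (16) if $k=M$. Hence $k<M$, and (15) and (17) give
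$$v(k)\ge\frac{\kappa WL}{72n}\ge\frac{\kappa\nu}{144\sqrt n}\ge\frac{y}{18\beta}\ge4y .$$

Second, slot $t$ was quiet, and each slot changes the index of at most one channel. Thus $h\le2L$ through slot $\tau+L-1$. The waiting channel has index $v(k)\ge4y$, so (9) allows $q=1/(9L)$. Now (19) gives
$$S'\ge\frac{\kappa\lambda\pi}{108n}>\frac{2\beta\lambda\pi}n,$$
which contradicts (17). Long openings therefore have rate at least $O/2$.

*Step 6: Summing over fast channels.* None of the $L$ slots after a long opening is quiet, so no channel has an opening in them. These intervals are therefore disjoint, even across channels. If the fast channels have $\sum_i\sigma_i\ge\nu/2$, then
$$H\ge\sum_{i\text{ fast}}\frac{O_i}2L\beta W_i\ge\frac{\beta\kappa L}{2n}\sum_{i\text{ fast}}\sigma_i\ge\frac{\beta\kappa\nu}{8\sqrt n}=\frac{cJ^*}{\sqrt n}\ge y .$$
Together with Step 3, this proves $H\ge y$. □
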